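# Markovian multivariate Hawkes population processes: What the stationary distribution identifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the stationary distribution of a Markovian multivariate Hawkes population process with positive base rates reveals about its excitation network. For constant marks, the joint law of two populations decides whether the first directly excites the second, provided that the second excites itself. The criterion is explicit, has no exceptional parameter values, and allows feedback cycles and any number of unobserved components. For self-exciting pairs we also give criteria under random marks. One covers independent exponential marks. The other covers marks with all exponential moments, where the mark in question is a.s. positive or a.s. zero, and excludes at most one value of one base rate. For constant marks with self-excitation dominating reciprocal excitation, the bivariate marginals determine all parameters up to the unit of time, if the ratios of the departure rates are known or an explicit asymmetry condition holds. Finitely many moments then suffice.

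**Keywords.** Hawkes processes ∘ infinite-server queues ∘ identifiability ∘ transform analysis

## 1. Introduction

Contagion is often recorded through prevalence. One knows how many individuals are infected in each region on a given day, but not when they were infected. If two regions tend to have high counts together, then either may be driving the other, or an unobserved third region may be driving both. Such explanations are usually told apart by the order of events, which a census does not record.

A standard model for these counts is an infinite-server system fed by a Hawkes process [9]. It was analyzed in [3, 13] in dimension one, and in [11] in general dimension. In the Markovian case, Karim, Laeven and Mandjes [12] characterize its transform by differential equations and compute stationary moments of every order, with moment-based estimation as a motivation. We study the inverse question: *do the stationary moments at a single instant determine who excites whom?* These moments are what one can learn from independent copies of the system, each counted once.

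The answer is not evident. In a Poisson-fed network of infinite-server queues the stationary law is a product of Poisson laws, so that lagged covariances are used to recover the routing [7]. For Hawkes processes, [1] estimates the branching matrix from integrated cumulants of the event counts, and [10] treats latent components using time-resolved data. Acyclic Poisson branching models, which have no time axis, are studied in [14, 16].

The closest results concern stationary laws of linear stochastic differential equations. The Gaussian case is treated in [4], and with latent variables, under instrumental-variable conditions, in [5]. For non-Gaussian noise, Recke and Hansen [15] identify the drift up to scale, for generic parameters, when all coordinates are observed and the graph is connected with all self-loops. These results do not apply here, since the noise depends on the state and the intensities are never observed. We know of no earlier identification result for the stationary law of a Hawkes population.

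*Contributions.* Our first result is a test for direct excitation. Let the marks be constant, and let component $i$ excite itself. The function
$$z\mapsto \mathbb E[Q_jz^{Q_i}]\,/\,\mathbb E[z^{Q_i}]$$
continues analytically to the negative half-line. We prove that it is $o(1/\log|z|)$ as $z\to-\infty$ if and only if $j$ directly excites $i$. The other components need not be observed, and their number need not be known. No acyclicity, sparsity or genericity is required.

Second, we give two tests for random marks. One covers self-exciting pairs with independent exponential marks. The other needs $j$ to excite itself, the mark from $j$ to $i$ to be a.s. positive or a.s. zero, and all exponential moments to be finite. It is otherwise nonparametric, and can fail for at most one value of the base rate of $i$.

Third, for constant marks $b_{ij}$ with $b_{ii}b_{jj}>b_{ij}b_{ji}$, we recover the relative strengths $b_{ij}/b_{ii}$, again with unobserved components present. If all pairs are observed and satisfy this inequality, we recover all parameters up to the unit of time. This needs either known ratios of the departure rates or an explicit asymmetry condition.

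*Organization.* Section 2 sets up the model, and Section 3 continues its transform. Section 4 treats direct excitation and Section 5 the parameters. Section 6 lists what remains open. The longer proofs are in four appendices.

## 2. Multivariate Hawkes Populations

We use the model of [12], and write $[d]=\{1,\dots,d\}$.

**Definition 1.** Let $\boldsymbol N(\cdot)$ be the $d$-dimensional point process with intensities
$$\mathrm d\lambda_k(t)=\alpha_k(\bar\lambda_k-\lambda_k(t))\,\mathrm dt+\sum_{l=1}^dB_{kl}(t)\,\mathrm dN_l(t),\qquad\lambda_k(0)=\bar\lambda_k .$$
Each event of component $l$ carries an independent copy of a non-negative vector of *marks* $(B_{1l},\dots,B_{dl})$. It also creates an individual with an independent exponential lifetime of rate $\mu_l$. The *population* $Q_l(t)$ counts the individuals of component $l$ alive at time $t$, with $\boldsymbol Q(0)=\boldsymbol 0$.

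Put
$$b_{kl}=\mathbb E[B_{kl}],\qquad h_{kl}=b_{kl}/\alpha_k,\qquad c_k=\alpha_k\bar\lambda_k .$$
We write $l\to k$, and say that $l$ *directly excites* $k$, if $b_{kl}>0$. The marks are *constant* if $B_{kl}=b_{kl}$ a.s. for all $k,l$; this is the classical model. The next assumption holds throughout.

**Assumption 1.** All $\bar\lambda_k,\alpha_k,\mu_k$ are positive, $\boldsymbol H=(h_{kl})$ has spectral radius below $1$, and each mark has a finite exponential moment.

## 3. The Transform and Its Continuation

Let $\beta_k(\boldsymbol s)=\mathbb E\exp(-\sum_lB_{lk}s_l)$. For $\boldsymbol y\in\mathbb R^d$, consider
$$s_k'(t)=-\alpha_ks_k(t)+1-(1-y_ke^{-\mu_kt})\,\beta_k(\boldsymbol s(t)),\qquad\boldsymbol s(0)=\boldsymbol 0.\tag{1}$$
By [12, Corollary 1], for $\boldsymbol y\in[0,1]^d$,
$$\mathbb E\prod_k(1-y_k)^{Q_k(t)}=\exp\Big(-\sum_k\bar\lambda_ks_k(t)-\sum_kc_k\int_0^ts_k\Big).\tag{2}$$

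Let $U$ be the interior of the set where all $\beta_k$ are finite. Let $\mathcal D$ be the set of $\boldsymbol y$ for which (1) has a solution in $U$ on $[0,\infty)$ that tends to $\boldsymbol 0$. Such stability regions were used for affine diffusions in [6]. On $\mathcal D$, define
$$L(\boldsymbol y)=\sum_kc_k\int_0^\infty s_k(t)\,\mathrm dt .$$
Appendix A contains the proof of the following lemma.

**Lemma 1.** *The set $\mathcal D$ is open and contains $[0,\infty)^d$. Each integral $\int_0^\infty s_k$ is real-analytic on $\mathcal D$ and may be differentiated under the integral sign. There are $C,\gamma>0$ such that $0\le s_k(t)\le C|\boldsymbol y|e^{-\gamma t}$ for all $\boldsymbol y\ge\boldsymbol 0$. If $y_k\le1$, then $s_k\le1/\alpha_k$.*

Letting $t\to\infty$ in (2), we see that $\boldsymbol Q(t)$ converges in law to a vector $\boldsymbol Q$ with
$$\mathbb E\prod_k(1-y_k)^{Q_k}=e^{-L(\boldsymbol y)},\qquad\boldsymbol y\in[0,1]^d.$$
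Write $L_i(y_i)$ and $L_{ij}(y_i,y_j)$ for $L$ with all other arguments set to zero. By the identity theorem, the law of $(Q_i,Q_j)$ determines $L_{ij}$ on all of $[0,\infty)^2$, even where the expectation diverges.

## 4. Direct Excitation

Fix $i\ne j$. Each criterion below involves only the law of $(Q_i,Q_j)$, and does not depend on $d$.

### 4.1. Constant marks

Let $R_{ij}(y)=\partial_{y_j}L_{ij}(y,0)$. This is the analytic continuation of $\mathbb E[Q_j(1-y)^{Q_i}]/\mathbb E[(1-y)^{Q_i}]$.

**Theorem 1.** *Let the marks be constant, and let $b_{ii}>0$.*

1. *If $j\to i$, then $R_{ij}(y)=O(y^{-\delta})$ as $y\to\infty$, for some $\delta>0$.*
2. *Otherwise, $|R_{ij}(y)|\log y$ has a limit in $(0,\infty]$.*

The proof is in Appendix B. For intuition, consider the simpler case in which $i$ excites nothing. Then $Q_i$ is Poisson with a random mean $M$, and $\mathbb E(1-y)^{Q_i}=\mathbb Ee^{-yM}$. The value $y=1$ merely conditions on $Q_i=0$. Large $y$ selects the histories in which $\lambda_i$ stays near its base rate, and so silences the components that directly excite $i$.

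With self-excitation this interpretation is lost, and cancellations occur. For instance, if $d=2$, $b_{ij}=0$ and $c_jb_{ii}=c_ib_{ji}$, then Eqn. (B.3) shows that $R_{ij}(y)$ is of exact order $1/\log y$. The logarithm in the criterion is therefore needed.

### 4.2. Random marks

Let $\varrho(y_i)$ be the supremum of all $R$ such that $L_{ij}(y_i,\cdot)$ extends real-analytically to $(-R,\infty)$. The next result is proven in Appendix C.

**Theorem 2.**

1. *Let the marks be independent. Let $B_{ii}$ and $B_{jj}$ be exponential, and let each of $B_{ij},B_{ji}$ be exponential or zero. Then $j\to i$ if and only if*
$$\inf_{y_i\ge0}L_{ij}(y_i,y_j)=o(\sqrt{y_j})\qquad\text{as }y_j\to\infty .$$
2. *Let all marks have finite exponential moments of every order, with arbitrary dependence within a mark vector. Suppose that $b_{jj}>0$ and $\mathbb P(B_{ij}>0)\in\{0,1\}$. If $j\to i$, then $\varrho(y_i)\to\infty$ as $y_i\to\infty$. With the other parameters fixed, the converse holds for all but at most one value of $\bar\lambda_i$.*

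## 5. Identification of the Parameters

In this section the marks are constant. Multiplying all of $(\bar\lambda_k,\alpha_k,\mu_k,b_{kl})$ by one factor changes the unit of time and leaves the law of $\boldsymbol Q$ unchanged. That factor cannot be identified.

### 5.1. Expansions of the transform

For $b_{ii}>0$, put
$$K_i=\frac{c_i}{\mu_ib_{ii}}=\frac{\bar\lambda_i}{\mu_ih_{ii}}.$$
The two expansions below are derived in Appendix D.

**Proposition 1.** *Let $b_{ii}>0$. There are constants $\Gamma_i$ and $\sigma_i$, with $\sigma_i$ depending on $\boldsymbol H$ only, such that as $T\to\infty$,*
$$L_i(e^T)=K_i\Big[\tfrac12(T-\log T)^2+\Big(\frac{\mu_i}{\alpha_i}-\sigma_i\Big)\log T\Big]+\Gamma_iT+O(1).$$

Now take a pair, labeled $1,2$, with $b_{11}b_{22}>b_{12}b_{21}$. Put $p=b_{12}/b_{11}$ and $q=b_{21}/b_{22}$, so that $pq<1$. For $\theta\in\mathbb R^2$, let $v(\theta)$ be the unique solution of
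$$v_1=(\theta_1-qv_2)^+,\qquad v_2=(\theta_2-pv_1)^+.\tag{3}$$
The four lines $\eta_2=p\eta_1$, $\eta_1=q\eta_2$, $\eta_1=\eta_2$ and $\mu_1\eta_2=\mu_2\eta_1$ cut $(0,\infty)^2$ into open *sectors*. Write $\mu=(\mu_1,\mu_2)$.

**Proposition 2.** *For $\eta$ in any sector, as $T\to\infty$,*
$$L_{12}(e^{T\eta_1},e^{T\eta_2})=T^2\Lambda_0(\eta)-T\log T\,\Lambda_1(\eta)+T\Lambda_2(\eta)+o(T).$$
*On each sector, $\Lambda_0$ is a quadratic form, given by*
$$\Lambda_0(\eta)=\int_0^\infty\sum_{k=1}^2\mu_kK_k\,v_k(\eta-r\mu)\,\mathrm dr,\tag{4}$$
*and $\Lambda_2$ is a linear form plus finitely many terms $\ell(\eta)\log|\tilde\ell(\eta)|$ with $\ell,\tilde\ell$ linear. If $q>0$, the coefficient of $\log\eta_2$ equals $-K_2\eta_2$ exactly on the sectors where $\eta_1<q\eta_2$.*

This coefficient is determined by the values of $\Lambda_2$ on any open part of the sector, as one sees by continuing $\eta_2$ around $0$.

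### 5.2. Pairs and the full network

Call $\{i,j\}$ *unbalanced* if
$$\bar\lambda_ih_{ji}/\mu_i\ne\bar\lambda_jh_{ij}/\mu_j .$$
Every pair with excitation in exactly one direction is unbalanced.

**Theorem 3.** *Among models of any dimension with constant marks and $b_{ii}b_{jj}>b_{ij}b_{ji}$, the law of $(Q_i,Q_j)$ determines $K_i$, $K_j$, $b_{ij}/b_{ii}$ and $b_{ji}/b_{jj}$. If the pair is unbalanced, it also determines $\mu_j/\mu_i$.*

*Proof.* Label the pair $1,2$. Proposition 1 gives $K_1$ and $K_2$. Theorem 1 decides whether $q>0$. If so, Proposition 2 identifies the region $\eta_1<q\eta_2$, and hence $q$. By symmetry we obtain $p$.

The vector field $V=\nabla\Lambda_0-(K_1v_1,K_2v_2)$ is now known off finitely many lines. By (4), $\mu\cdot V=0$. This determines $\mu_2/\mu_1$ unless $V$ vanishes identically. Where $v_1,v_2>0$, the curl of $V$ is a non-zero multiple of $K_1q-K_2p$, which is non-zero exactly for an unbalanced pair. ∎

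**Assumption 2.** The marks are constant, all $b_{ii}>0$, and $b_{ii}b_{jj}>b_{ij}b_{ji}$ for all $i\ne j$.

This covers every network of self-exciting components without reciprocal edges. The mean mark matrices of the two baseline examples in [12, Section 7] also satisfy the inequalities.

**Theorem 4.** *Take two $d$-dimensional models that satisfy Assumption 2 and have the same univariate and bivariate marginals of $\boldsymbol Q$. Suppose that either*

1. *their vectors of departure rates are proportional, or*
2. *in one of them, the unbalanced pairs form a connected graph on $[d]$.*

*Then all their $d^2+3d$ parameters agree up to one common factor.*

*Proof.* By Theorem 3, the second condition implies the first. Rescale time so that the departure rates agree. The stationary mean intensities $m_i=\mu_i\mathbb EQ_i$ then agree as well. They satisfy $m_i=\bar\lambda_i+\sum_jh_{ij}m_j$ by [12, Appendix C.2]. Equivalently,
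$$m_i=h_{ii}\Big(\mu_iK_i+\sum_j\frac{b_{ij}}{b_{ii}}m_j\Big).$$
The bracket is positive, and is determined by Proposition 1 and Theorem 3. This gives $h_{ii}$, and hence $\boldsymbol H$ and all $\bar\lambda_i$. Now $\sigma_i$ is known, so the coefficient of $\log T$ in Proposition 1 gives $\alpha_i$. Finally, $b_{ij}=\alpha_ih_{ij}$. ∎

Assumption 2 cannot simply be omitted. If component $k$ excites nothing and $\alpha_k\neq\mu_k$, then
$$s_k(t)=y_k\,\frac{e^{-\mu_kt}-e^{-\alpha_kt}}{\alpha_k-\mu_k}.$$
Exchanging $\alpha_k$ and $\mu_k$, with $c_k$ and the marks fixed, leaves $L$ unchanged.

### 5.3. Finitely many moments

Means and covariances cannot replace the marginals in Theorem 4. For fixed departure rates, they are $d(d+3)/2$ continuous functions of $d^2+2d$ free parameters, so they are not injective. Some finite order does suffice. The argument uses Hilbert's basis theorem, as in [2].

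**Proposition 3.** *For each $d$ there is an $n(d)$ with the following property. If two $d$-dimensional models with constant marks have the same joint moments of $(Q_i,Q_j)$ up to order $n(d)$, then they have the same law of $(Q_i,Q_j)$. Here $i=j$ is allowed.*

*Proof.* By [12, Eqn. (23)], the stationary moments of $(\boldsymbol\lambda,\boldsymbol Q)$ of order $n$ solve a linear system. Its coefficients are polynomial in the parameters, and its right-hand side involves lower orders. Its matrix is the action on homogeneous polynomials of degree $n$ of the linear vector field
$$\dot\lambda_k=-\alpha_k\lambda_k+\sum_lb_{kl}\lambda_l,\qquad\dot Q_k=\lambda_k-\mu_kQ_k .$$
This field is stable, so the matrix is invertible. Each moment is therefore a ratio $f(\vartheta)/g(\vartheta)$ of polynomials in the parameter vector $\vartheta$, with $g\ne0$ under Assumption 1.

The ideal generated by all the polynomials $f(\vartheta)g(\vartheta')-f(\vartheta')g(\vartheta)$ is generated by finitely many of them. So agreement up to some order implies agreement of all moments. By Lemma 1 and Pringsheim's theorem, each $Q_k$ has an exponential moment, so the moments determine the law. ∎

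## 6. Concluding Remarks

Under the conditions of Theorems 1 and 2, the stationary law of two populations separates direct excitation from reverse excitation, from common causes, and from excitation through unobserved intermediaries. Under those of Theorem 4, the stationary moment equations of [12] up to some finite order determine the parameters.

We have not settled parameter identification when $b_{ii}b_{jj}\le b_{ij}b_{ji}$, or when neither condition of Theorem 4 holds. We do not know whether the exceptional base rate in Theorem 2 can occur, and we have no explicit bound on $n(d)$. Finally, our results concern exact laws. Analytic continuation is ill-conditioned, and we make no claim about finite samples.

## Appendix A. Proof of Lemma 1 and Basic Estimates

Constants $C$ may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

By Assumption 1 there are $\omega_k>0$ and $\gamma_0>0$ with $\sum_lb_{lk}\omega_l\le(\alpha_k-\gamma_0)\omega_k$ for all $k$. Fix $\gamma>0$ smaller than $\gamma_0$ and than all $\alpha_k,\mu_k$.

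Suppose that locally Lipschitz functions $x_k\ge0$, indexed by $k\in J\subseteq[d]$, satisfy
$$x_k'\le-\alpha_kx_k+\sum_{l\in J}b_{lk}x_l+f$$
almost everywhere, with $f\ge0$. Considering $\max_kx_k/\omega_k$ gives, for $t\ge t_1$,
$$|x(t)|\le Ce^{-\gamma_0(t-t_1)}|x(t_1)|+C\int_{t_1}^te^{-\gamma_0(t-t')}f(t')\,\mathrm dt'.\tag{A.1}$$

*Proof of Lemma 1.* For $\boldsymbol s\ge\boldsymbol 0$ we have $0\le1-\beta_k(\boldsymbol s)\le\sum_lb_{lk}s_l$. So for $\boldsymbol y\ge\boldsymbol 0$ the non-negative orthant is invariant, and (A.1) gives the exponential bound. If $y_k\le1$, then $s_k'\le1-\alpha_ks_k$, which gives the other bound.

Adjoining the variables $y_ke^{-\mu_kt}$ makes (1) an autonomous holomorphic system with a stable linearization at the origin. All solutions starting in some complex neighborhood of the origin thus decay at a uniform exponential rate. For $\boldsymbol y\in\mathcal D$ the solution enters this neighborhood in finite time, and so do the solutions for nearby complex $\boldsymbol y$. The integrals converge uniformly there, which proves the remaining claims. ∎

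### A.1. Large arguments

For the rest of this appendix the marks are constant. Let $O=\{i\}$ with $b_{ii}>0$, or $O=\{1,2\}$ with $b_{11}b_{22}>b_{12}b_{21}$. Take $y_k=e^{T\eta_k}$ for $k\in O$, with fixed $\eta_k>0$, and $y_k=0$ otherwise. Constants do not depend on $t$ or on the large parameter $T$.

For $k,l\in O$, put
$$a_k=b_{kk}s_k,\qquad\tau_k=T\eta_k-\mu_kt,\qquad P_{kl}=b_{lk}/b_{ll},\qquad G_k=\sum_{n\notin O}b_{nk}s_n .$$
Both $G_k$ and $G_k'$ are bounded, and (1) becomes
$$a_k'=-\alpha_ka_k+b_{kk}(1-\beta_k)+b_{kk}e^{\tau_k-(Pa)_k-G_k}.\tag{A.2}$$
In a term $P_{kl}x_l$ below, $l$ is the element of $O$ other than $k$. The term is absent if $|O|=1$.

Since $pq<1$, there are $u_k>0$ with $u_k-P_{kl}u_l\ge1$. Put $\|x\|=\max_k|x_k|/u_k$. If this maximum is attained at $k$, then
$$\operatorname{sgn}(x_k)\,(Px)_k\ge\|x\|.\tag{A.3}$$

We compare $a$ with the solution $\hat a$ of $\hat a_k=e^{\tau_k-(P\hat a)_k}$. In terms of Lambert's function $W$,
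$$\hat a_k=W\big(e^{\tau_k-P_{kl}\hat a_l}\big).\tag{A.4}$$
As $x\mapsto W(e^x)$ is $1$-Lipschitz, the right-hand side is a contraction for $\|\cdot\|$. Hence $\hat a$ is well defined, $0<\hat a_k\le CT$, and $|\hat a'|\le C$. By (A.2), the difference $D=a-\hat a$ satisfies
$$D_k'=-\alpha_kD_k+\hat a_k\big(b_{kk}e^{-G_k-(PD)_k}-\alpha_k\big)+O(1).\tag{A.5}$$

**Lemma 2.** *For $0\le t_1\le t$,*
$$|D(t)|\le C+C|D(t_1)|e^{-\gamma(t-t_1)}.$$
*In particular, $|D(t)|\le C(1+Te^{-\gamma t})$ and $a_k\le CT$. For $t\le1/T$,*
$$e^{a_k(t)}\asymp1+y_k\int_0^te^{-P_{kl}a_l(t')}\,\mathrm dt'.\tag{A.6}$$

*Proof.* Suppose that $\|D\|$ exceeds a large constant and is attained at $k$. By (A.3), the middle term in (A.5) has the sign opposite to $D_k$. Hence $\|D\|'\le-\gamma\|D\|+C$ at such times, which proves the first claim. Next, (A.2) gives
$$(e^{a_k})'=O(T)\,e^{a_k}+b_{kk}y_ke^{-\mu_kt-G_k-P_{kl}a_l}.$$
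Integrating this linear equation up to $t\le1/T$ gives (A.6). ∎

For $S\subseteq O$ and $n\notin S$, set $\beta_n^S=0$ if $n\to k$ for some $k\in S$. Otherwise set $\beta_n^S(x)=\exp(-\sum_{m\notin S}b_{mn}x_m)$. The *reduced system* is
$$x_n'=-\alpha_nx_n+1-\beta_n^S(x),\qquad n\notin S.\tag{A.7}$$
By Brouwer's theorem it has an equilibrium $x^S$ with $0\le x_n^S\le1/\alpha_n$. On the non-negative orthant,
$$|\beta_n^S(x)-\beta_n^S(\tilde x)|\le\sum_mb_{mn}|x_m-\tilde x_m|.$$
So (A.1) applies to differences of solutions and of approximate solutions. In particular $x^S$ is unique. The equations for the numbers $\alpha_nx_n^S$ involve $\boldsymbol H$ only.

### A.2. One large argument

Let $O=S=\{i\}$ and $\eta_i=1$. Drop the index $i$ from $a,\hat a,\alpha,\mu,\tau,G$, and write $b=b_{ii}$. Put $t_0=T/\mu$ and $F=(e^\tau-1)e^{-a-G}$. Then
$$bF=a'+\alpha a-b.\tag{A.8}$$
By (A.6), $a(1/T)=T-\log T+O(1)=\hat a(1/T)+O(1)$. Lemma 2 therefore yields
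$$e^{a}\asymp1+e^Tt\quad(t\le1/T),\qquad a=W(e^\tau)+O(1)\quad(t\ge1/T).\tag{A.9}$$

Let $\kappa=\min\{b_{in}/b:b_{in}>0\}$ and $\varepsilon(t)=e^{-\kappa a(t)}$. Then $\beta_n(\boldsymbol s)\le\varepsilon$ whenever $n\to i$. By (A.9), $\int_0^{1/T}\varepsilon$ is exponentially small in $T$, and $\varepsilon\le Ce^{-\kappa\tau/2}$ on $[1/T,t_0]$. So for every $\gamma'>0$ there is a $\delta>0$ with
$$\int_0^{t_0}\varepsilon\le C,\qquad\int_0^\infty e^{-\gamma't}\varepsilon(t)\,\mathrm dt=O(e^{-\delta T}).\tag{A.10}$$

## Appendix B. Proof of Theorem 1

We use the setting of Appendix A.2. Let $\xi=\partial\boldsymbol s/\partial y_j$, so that $R_{ij}(e^T)=\sum_kc_k\int_0^\infty\xi_k$. Put $g=\sum_{n\ne i}b_{ni}\xi_n$. Then $\xi(0)=0$ and
$$\begin{aligned}\xi_i'&=-\alpha\xi_i-F(b\xi_i+g),\\ \xi_n'&=-\alpha_n\xi_n+\beta_n\sum_mb_{mn}\xi_m+\mathbf 1_{\{n=j\}}e^{-\mu_jt}\beta_j,\qquad n\ne i.\end{aligned}\tag{B.1}$$

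*Step 1: a uniform bound.* Let
$$X(t)=\sup_{t'\le t}e^{\gamma t'}\max_{n\ne i}|\xi_n(t')|,\qquad\Pi=\int_0^\infty e^{-(\mu_j-\gamma)t}\beta_j(\boldsymbol s(t))\,\mathrm dt .$$
On $[0,t_0]$ we have $F\ge0$, so
$$|\xi_i(t)|\le\int_0^tF(t')|g(t')|\,e^{-\int_{t'}^t(\alpha+bF)}\,\mathrm dt'\le CX(t)e^{-\gamma t}.$$
Since $b_{in}\beta_n\le C\varepsilon$, applying (A.1) to $(|\xi_n|)_{n\ne i}$ gives $X(t)\le C\int_0^t\varepsilon X+C\Pi$. Gronwall's inequality and (A.10) yield $X(t_0)\le C\Pi$. After $t_0$ we have $|F|\le1$, and (A.1) applies to all coordinates. Thus
$$|\xi(t)|\le C\,\Pi\,e^{-\gamma t},\qquad t\ge0.\tag{B.2}$$
If $j\to i$, then $\beta_j\le\varepsilon$, so $\Pi=O(e^{-\delta T})$. This proves part 1.

*Step 2: the coordinates other than $i$.* From now on $b_{ij}=0$. Let $x$ solve (A.7) with $x(0)=0$, and put $\bar\beta_n=\beta_n^S(x)$. Let $(\bar\xi_n)_{n\ne i}$ solve the second line of (B.1), starting at $0$, with $\beta_n$ replaced by $\bar\beta_n$ and the term $m=i$ omitted.

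These functions do not depend on $T$. They are non-negative, and they and their derivatives are $O(e^{-\gamma t})$. Since $\bar\beta_j>0$, we have $\bar\xi_j(t)>0$ for $t>0$.

By (A.1), $|s_n-x_n|\le C\int_0^te^{-\gamma_0(t-t')}\varepsilon(t')\,\mathrm dt'$. So the second bound in (A.10) also holds for
$$\varepsilon_1=\varepsilon+\max_{n\ne i}|\beta_n-\bar\beta_n|.$$
By (B.2), we may apply (A.1) to $|\xi_n-\bar\xi_n|$ with $f=C\varepsilon_1e^{-\gamma t}$. This gives
$$|\xi_n(t)-\bar\xi_n(t)|\le Ce^{-\delta T-\gamma t/2},\qquad n\ne i .$$

*Step 3: the coefficient $F$.* By (A.9), $F\ge T/C$ on $[0,t_0/2]$, and $F\asymp T$ on $[1/T,t_0/2]$. On the latter interval $F'=-F(a'+O(1))$. Differentiating (A.8) gives
$$a''=-(\alpha+bF)a'+O(F),\qquad a'(1/T)=O(T).$$
Hence $|a'(t)|\le C+CTe^{-Tt/C}$ there. By (A.8) and (A.9), $bF/T\to\alpha$ locally uniformly on $(0,\infty)$.

*Step 4: the coordinate $i$.* Put $\bar g=\sum_{n\ne i}b_{ni}\bar\xi_n$ and $\zeta=b\xi_i+\bar g$. Then $\zeta(0)=0$ and
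$$\zeta'=-(\alpha+bF)\zeta+\alpha\bar g+\bar g'-bF(g-\bar g).$$
By Step 2, for $t\le t_0/2$,
$$\zeta(t)=\int_0^te^{-\int_{t'}^t(\alpha+bF)}(\alpha\bar g+\bar g')(t')\,\mathrm dt'+O(e^{-\delta T-\gamma t/2}).$$
Step 3 shows that $T\zeta(t)\to\bar g(t)+\bar g'(t)/\alpha$ for each $t>0$, and that $T|\zeta(t)|\le Ce^{-\gamma t/2}$ on $[0,t_0/2]$. Beyond $t_0/2$ the same bound follows from (B.2). Since $\int_0^\infty\bar g'=0$, dominated convergence gives $T\int_0^\infty\zeta\to\int_0^\infty\bar g$. Substituting $\xi_i=(\zeta-\bar g)/b$, we obtain
$$R_{ij}(e^T)=A_1-A_2+\frac{A_2}{T}+o\Big(\frac1T\Big),\tag{B.3}$$
where
$$A_1=\sum_{n\ne i}c_n\int_0^\infty\bar\xi_n>0,\qquad A_2=\frac{c_i}{b}\int_0^\infty\bar g .$$
If $A_1\ne A_2$, then $T|R_{ij}(e^T)|\to\infty$. If $A_1=A_2$, the limit is $A_1>0$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Exponential marks

Let $y_i,y_j\ge0$, and put $X_k=1+s_k$ for $k\in\{i,j\}$. Uniformly in $y_i,y_j$ and $t$,
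$$X_k'+\alpha_kX_k\asymp1+y_ke^{-\mu_kt}\beta_k.\tag{C.1}$$
The other coordinates of $\boldsymbol s$ are bounded. By independence, $\beta_j\asymp1/(X_iX_j)$ if $j\to i$, and $\beta_j\asymp1/X_j$ otherwise. The same holds with $i$ and $j$ exchanged.

Suppose that $b_{ij}=0$. Then $(X_j^2)'+2\alpha_jX_j^2\ge y_je^{-\mu_jt}/C$. So $X_j\ge\sqrt{y_j}/C$ on any compact subset of $(0,\infty)$. As $\boldsymbol s\ge\boldsymbol 0$, we get $L_{ij}\ge\sqrt{y_j}/C-C$ for all $y_i$.

Now suppose that $j\to i$, and take $y_i\le y_j=Y\to\infty$. By (C.1), $X_k^2\le C(1+y_ke^{-\gamma t})$. By Lemma 1, the times beyond $C\log Y$ and the other coordinates together contribute $O(\log Y)$ to $L_{ij}$. By dominated convergence, it suffices to choose $y_i$ such that $X_i(t)$ and $X_j(t)$ are $o(\sqrt Y)$ for each fixed $t$.

If $B_{ji}=0$, take $y_i=\sqrt Y$. The bounds just derived give $X_i(t)\asymp Y^{1/4}$ for fixed $t>0$. Hence
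$$X_j(t)^2\le C+CY\int_0^t X_i^{-1}=o(Y).$$
If $B_{ji}$ is exponential, take $y_i=Y$. On bounded time intervals, (C.1) gives
$$X_i\asymp1+Y\int_0^t(X_iX_j)^{-1}\asymp X_j .$$
So $(X_j^3)'\le CY$, and both functions are $O(Y^{1/3})$. ∎

### C.2. General marks

Here the $\beta_k$ are entire. Take $y_i>1$ and $y_j\le0$, and put $t_0=(\log y_i)/\mu_i$. On $[0,t_0]$ we have $s_i\ge0$. By (1) and Jensen's inequality,
$$s_k'\le1-\alpha_ks_k,\qquad s_k'\le-\alpha_ks_k+\sum_lb_{lk}s_l,\qquad k\ne i.\tag{C.2}$$
For $t\ge t_0$ we also have
$$s_i'\le1-\alpha_is_i,\qquad s_i'\le-\alpha_is_i+\sum_lb_{li}s_l^++y_ie^{-\mu_it}.\tag{C.3}$$
So (A.1) applies to the positive parts $s_k^+$ after $t_0$.

*The case $B_{ij}>0$ a.s.* Fix $R$, and let $y_j\in[-R,0]$. Choose $\epsilon>0$ with
$$\beta_k(-x\omega)-1\le(\alpha_k-\gamma_0/2)\,\omega_kx\qquad\text{for }0\le x\le\epsilon\text{ and all }k.$$
Put $\psi(x)=\mathbb E\exp(\epsilon\sum_l\omega_lB_{lj}-xB_{ij})$, which decreases to $0$ as $x\to\infty$. Let $M=\max_ks_k^-/\omega_k$, where $s_k^-$ is the negative part. As long as $M\le\epsilon$, Eqn. (1) gives
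$$M'\le-\gamma_0M/2+CR\,e^{-\mu_jt}\psi(s_i^+).$$

Since $s_k\le1/\alpha_k$ for $k\ne i$, Jensen's inequality gives $\beta_i\ge e^{-b_{ii}s_i}/C$. On $[0,t_0]$, therefore, $s_i$ dominates the solution of
$$x'=-\alpha_ix+(y_ie^{-\mu_it}-1)e^{-b_{ii}x}/C,\qquad x(0)=0.$$
That solution does not depend on $y_j$, and tends to infinity with $y_i$ for each $t>0$.

For large $y_i$, the forcing term in the inequality for $M$ thus has integral below $\epsilon$. Then $M$ never reaches $\epsilon$, the solution is global, and $M\to0$. The positive parts tend to $0$ by (A.1). Hence $\mathcal D$ contains the whole segment $y_j\in[-R,0]$, and $\varrho(y_i)\ge R$.

*The case $B_{ij}=0$.* Now $\beta_j\ge e^{-b_{jj}s_j}/C$, uniformly in $y_i$. For $y_j=-R$ with $R$ large, (1) gives $(e^{b_{jj}s_j})'\le-2$ for $t\le1$. So there is an $R$ for which the solution ceases to exist before time $1$, whatever $y_i$ is.

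Suppose that $\varrho\to\infty$ for two values of $\bar\lambda_i$. Fix $y_i>1$ with $\varrho(y_i)>R$ for both. Let $y^*\in[-R,0)$ be the largest $y_j$ at which $\boldsymbol y\notin\mathcal D$. Eqn. (1) does not involve $\bar\lambda_i$, and $L_{ij}$ is bounded on $(y^*,0]$ for two values of $c_i$. Hence both
$$\int_0^\infty s_i\qquad\text{and}\qquad\sum_{k\ne i}c_k\int_0^\infty s_k\tag{C.4}$$
are bounded for $y_j\in(y^*,0]$. The constants below are uniform on this interval.

We first show that $\int_0^\infty|s_k|\le C$ for $k\ne i$. If no other component excites $i$, then (C.2) and (A.1) give $s_k\le0$ for $k\ne i$, and the claim follows from (C.4).

Otherwise, let $n\to i$ with $n\ne i$. Let $t_1$ be the first time in $[t_0+1,\infty)$ at which $s_i\le2/\alpha_i$. By (A.1), $\int_{t_1}^\infty s_k^+\le C$ for all $k$. For $k\ne i$ this gives $\int_0^\infty s_k^+\le Ct_1$, and then $\int_0^\infty|s_k|\le Ct_1$ by (C.4). Integrating the second inequality of (C.2), for $k=n$, over $[t_1,\infty)$ yields
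$$-1/\alpha_n\le-s_n(t_1)\le Ct_1+b_{in}\int_{t_1}^\infty s_i .$$
With (C.4), we obtain $\int_0^{t_1}s_i\le Ct_1$. But if $t_1>t_0+1$, then (C.3) gives $s_i(t)\ge e^{\alpha_i(t_1-t)}/\alpha_i$ on $[t_0,t_1]$. So $t_1\le C$, which proves the claim.

An integrable function with $s'\le1-\alpha s$ is bounded below in terms of $\int|s|$. Hence $s_k$ is uniformly bounded for $k\ne i$. Then $\beta_i$ is bounded on $[0,t_0]$, so $s_i$ is bounded above and $\int_0^\infty s_i^+\le C$. By (C.4), $\int_0^\infty|s_i|\le C$, and by (C.3), $s_i$ is bounded below too.

Let $y_j\downarrow y^*$. The solution at $y^*$ is then global, bounded and integrable, with a bounded derivative. It therefore tends to $\boldsymbol 0$, which contradicts the definition of $y^*$. ∎

## Appendix D. Proofs of Propositions 1 and 2

### D.1. Proof of Proposition 1

We use the setting of Appendix A.2. Put $h=h_{ii}$, $\varphi=a-h$ and
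$$\sigma_i=\log h-h-\sum_{n\ne i}b_{ni}x_n^S .$$
Since $b_{ni}x_n^S=h_{ni}\,\alpha_nx_n^S$, this constant depends on $\boldsymbol H$ only. By (A.1) and the bounds on $\varepsilon$,
$$|s_n-x_n^S|\le C(e^{-\gamma t}+e^{-\kappa\tau/2}),\qquad n\ne i,\quad t\le t_0.\tag{D.1}$$

Let $t_*$ be the time at which $\tau$ equals a large fixed constant. By (A.8), $\varphi+\varphi'/\alpha=hF$. So on $[1/T,t_*]$,
$$\varphi+\log(\varphi+\varphi'/\alpha)=\tau+\sigma_i+O(e^{-\gamma t}+\tau^{-2}).$$
Write $W=W(e^{\tau+\sigma_i})$ and $\bar\varphi=W+\mu/(\alpha W)$. We have $W+\log W=\tau+\sigma_i$ and $\mathrm dW/\mathrm dt=-\mu+O(1/W)$. Hence
$$\bar\varphi+\log(\bar\varphi+\bar\varphi'/\alpha)=\tau+\sigma_i+O(\tau^{-2}).$$

Let $\Delta=\varphi-\bar\varphi$ and $E=C_1(e^{-\gamma t}+\tau^{-2})$, with $C_1$ large. Subtracting the last two displays shows that $\Delta'+\alpha\Delta$ has the sign opposite to $\Delta$ whenever $|\Delta|\ge E$. At such times $|\Delta|'\le-\alpha E<E'$. By (A.9), $|\Delta|<E$ at time $1/T$. So $|\Delta|\le E$ on $[1/T,t_*]$, and $\Delta$ has integral $O(1)$ there.

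The interval $[0,1/T]$ contributes $O(1)$ to $L_i$, because $a\le CT$. So does $[t_*,\infty)$, by (A.1), because $\boldsymbol s(t_*)$ is bounded. By (D.1), the other coordinates and the shift $h$ contribute a multiple of $T$ plus $O(1)$. The remaining term is $(c_i/b)\int_0^{t_*}\bar\varphi$. Using $\mathrm d\tau=(1+1/W)\,\mathrm dW$, it equals
$$K_i\Big[\tfrac12W_0^2+W_0+\frac\mu\alpha\log W_0\Big]+O(1),\qquad W_0=W(e^{T+\sigma_i}).$$
Finally, $W(e^x)=x-\log x+(\log x)/x+O((\log x)^2/x^2)$ gives
$$\tfrac12W_0^2+W_0=\tfrac12(T-\log T)^2+\sigma_i(T-\log T)+T+O(1).\qquad∎$$

### D.2. Proof of Proposition 2

We use Appendix A.1 with $O=\{1,2\}$, so that $P_{12}=q$ and $P_{21}=p$. Put $w_k=\mu_kK_k=c_k/b_{kk}$. Fix $r_0$ with $\gamma r_0>\max_k\eta_k$. By Lemma 1,
$$L_{12}=\int_0^{r_0T}w\cdot\hat a\,\mathrm dt+\int_0^{r_0T}\mathcal R\,\mathrm dt+O(1),\qquad\mathcal R=w\cdot D+\sum_{n\notin O}c_ns_n .$$

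*Step 1: geometry.* The rays through $(1,p)$, $(q,1)$, $(-1,0)$ and $(0,-1)$ cut the plane into four open cones $\mathcal C_S$, indexed by $S\subseteq O$. On $\mathcal C_S$ we have $v_S=P_S^{-1}\theta_S>0$, where $P_S$ is the principal submatrix. For $k\notin S$ we have $v_k=0$ and $\theta_k<(Pv)_k$. In particular,
$$\mathcal C_{\{2\}}=\{\theta_2>0,\ \theta_1<q\theta_2\}.$$
On $\mathcal C_S$ write $w\cdot v=\sum_{k\in S}g_k^S\theta_k$. Then $g_2^{\{2\}}=w_2$ and $g_2^O=(w_2-qw_1)/(1-pq)$.

Along the path $\theta(r)=\eta-r\mu$, the form $m(\theta)=\mu_1\theta_2-\mu_2\theta_1$ is constant and non-zero. So the path meets the rays transversally, at finitely many *crossing times*. On a sector these times are linear in $\eta$, and each crossing point is a fixed vector times $m(\eta)$. In particular, (4) is a quadratic form. Let $S(r)$ be the index of the cone containing $\theta(r)$.

*Step 2: the main term.* We have $|W(e^x)-x^+|\le1+\log(1+x^+)$. Comparing the contractions (3) and (A.4) gives
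$$|\hat a(Tr)-Tv(\theta(r))|\le C\log T .$$
Suppose that $r$ is at distance at least $T^{-1/2}$ from the crossing times, and write $S=S(r)$. The inequalities defining $\mathcal C_S$ then hold with margin $T^{-1/2}/C$. So, uniformly in such $r$, we have $\hat a_k=Tv_k(1+o(1))$ for $k\in S$, and $\hat a_k=o(1)$ otherwise. Substituting in $\log\hat a_k+(P\hat a)_k=T\theta_k$ gives
$$w\cdot\hat a(Tr)=\sum_{k\in S}g_k^S\big(T\theta_k-\log T-\log v_k\big)+o(1).\tag{D.2}$$
On the excluded set, the error in (D.2) has integral $O(T^{-1/2}\log T)$ with respect to $r$.

*Step 3: the remainder at times of order $T$.* Fix $r>0$ that is not a crossing time, and let $S=S(r)$. On $[Tr-2\sqrt T,Tr]$, Lemma 2 shows that $D$ is bounded. Hence $a_k\ge T/C$ for $k\in S$, while the last term of (A.2) is $o(1)$ for $k\in O\setminus S$.

So $(s_n)_{n\notin S}$ is bounded and solves (A.7) up to $o(1)$. By (A.1), it equals $x^S+o(1)$ on $[Tr-\sqrt T,Tr]$. On that interval, (A.5) reads
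$$D_k'=\alpha_k\hat a_k\Big(e^{-(P_S(D_S-D^*))_k+o(1)}-1\Big)+O(1),\qquad k\in S,$$
where $D^*$ is defined by $(P_SD^*)_k=\log h_{kk}-\sum_{n\notin S}b_{nk}x_n^S$. By (A.3), $\|D_S-D^*\|$ decreases at a rate of order $T$ while it exceeds any fixed $\epsilon>0$. Thus $\mathcal R(Tr)$ converges to a constant $\chi_S$ that depends on neither $r$ nor $\eta$.

*Step 4: the times up to $1/T$.* Put $Z^T(\nu)=a(e^{T\nu}/T)/T$ for $\nu\le0$, and
$$M_k(t)=\sup_{t'\le t}\max\big(1,\;y_kt'e^{-P_{kl}a_l(t')}\big).$$
By (A.6), $a_l(t')\le a_l(t)+C$ for $t'\le t\le1/T$. So the right-hand side of (A.6) is at least $M_k/C$. Splitting its integral at $1/y_k$ shows that it is at most $CTM_k$. Hence $Z^T$ satisfies, with uniform error $O(T^{-1}\log T)$, the equation
$$Z_k(\nu)=\sup_{\nu'\le\nu}\big(\eta_k+\nu'-P_{kl}Z_l(\nu')\big)^+.\tag{D.3}$$
This is a reflection problem as in [8]. Its right-hand side is a contraction for $\sup_\nu\|\cdot\|$, so $Z^T$ converges uniformly to its unique bounded solution $Z$.

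If $\nu\mapsto v(\eta_1+\nu,\eta_2+\nu)$ is non-decreasing on $(-\infty,0]$, it solves (D.3), and $Z(0)=v(\eta)$. This holds if $p,q\le1$. If $p>1$, so that $q<1$, it holds when $\eta_2<\eta_1$ or $\eta_1<q\eta_2$, because the argument of $v$ then avoids $\mathcal C_O$.

Up to exchanging the labels, there remains the *overshoot case* $p>1$, $q\eta_2<\eta_1<\eta_2$. Put
$$A^0=\frac{\eta_2-\eta_1}{1-q},\qquad\nu_*=A^0-\eta_2<0 .$$
Substitution shows that (D.3) is solved by $Z_1=(\nu-\nu_*)^+$ and $Z_2=\min((\eta_2+\nu)^+,A^0)$. So $Z(0)=(\eta_1-qA^0,A^0)$. Since $(PZ(0))_2\ge\eta_2$, we have $A^0\ge v_2(\eta)$.

*Step 5: the remainder at bounded times.* In the overshoot case, define
$$A_2(t)=\max\big(A^0e^{-\alpha_2t},\,v_2(\eta)\big),\qquad A_1(t)=\eta_1-qA_2(t).$$
Without overshoot, define $A(t)=v(\eta)$. In every case $A(0)=Z(0)$, $PA\ge\eta$ and $A_k'\ge-\alpha_kA_k$. The last inequality is an equality wherever $(PA)_k>\eta_k$.

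We claim that $a(t)/T\to A(t)$ for each $t>0$. By Step 4, $a/T-A\to0$ at time $1/T$. Suppose that $\|a/T-A\|$ afterwards first reaches $\epsilon$ within a fixed bounded interval, at coordinate $k$. For large $T$, (A.2) and (A.3) give the following, with derivatives taken from the left.

- If $a_k>TA_k$, then $(Pa)_k\ge T(\eta_k+\epsilon)$. So $a_k'/T\le-\alpha_ka_k/T+o(1)<A_k'$.
- If $a_k<TA_k$ and $(PA)_k=\eta_k$, then $a_k'\ge e^{\epsilon T}/C-CT>TA_k'$.
- If $a_k<TA_k$ and $(PA)_k>\eta_k$, then $a_k'/T\ge-\alpha_ka_k/T>A_k'$.

In each case $|a_k/T-A_k|$ is strictly decreasing at that time, a contradiction. This proves the claim.

Consequently $\mathcal R(t)/T\to w\cdot(A(t)-v(\eta))$. Let $\Omega(\eta)$ be the integral of this limit over $(0,\infty)$. It is zero without overshoot. In the overshoot case, with $v_2=v_2(\eta)$ and $0\log0=0$,
$$\Omega=\frac{w_2-qw_1}{\alpha_2}\big(A^0-v_2+v_2\log v_2-v_2\log A^0\big).$$

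*Step 6: conclusion.* By Lemma 2, $|\mathcal R(t)|\le C(1+Te^{-\gamma t})$. Split its integral at $\sqrt T$, and apply dominated convergence, using Step 5 on the first part and Step 3 on the second. Together with (D.2), this gives the expansion, with $\Lambda_1=\int_0^{r_0}\sum_{k\in S(r)}g_k^{S(r)}\,\mathrm dr$ and
$$\Lambda_2(\eta)=\Omega(\eta)+\int_0^{r_0}\Big(\chi_{S(r)}-\sum_{k\in S(r)}g_k^{S(r)}\log v_k(\theta(r))\Big)\mathrm dr .$$

Since $\chi_\emptyset=0$, the terms $\chi_S$ contribute a linear form. Between crossing times $v_k(\theta(r))$ is affine in $r$, and at a crossing time it is a fixed multiple of $m(\eta)$. Integration therefore gives the stated form of $\Lambda_2$. Apart from $\log|m(\eta)|$ and the logarithms in $\Omega$, only the terms $\log v_k(\eta)$ from the endpoint $r=0$ occur. Neither $m(\eta)$ nor any argument of a logarithm in $\Omega$ is proportional to $\eta_1$ or $\eta_2$.

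Let $q>0$. The coefficient of $\log\eta_2$ is then

- $-w_2\eta_2/\mu_2=-K_2\eta_2$, if $\eta\in\mathcal C_{\{2\}}$;
- $-(w_2-qw_1)\eta_2/\mu_2\ne-K_2\eta_2$, if $\eta\in\mathcal C_O$ and $p=0$;
- zero in all other cases.

This proves the last assertion of the proposition. ∎
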